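# The Limits of LIMDDs: Local Clifford Labels Compress All Sums of Two Stabilizer States, No Local Labels Compress All Sums of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Invertible Map Decision Diagrams (LIMDDs) merge nodes that are equal up to single-qubit operators from a group $G$. With Pauli labels, they represent every $n$-qubit stabilizer state with $n$ nodes. We determine how far this property extends to sums of stabilizer states. For fixed $k\ge2$, the worst sum of $k$ stabilizer states needs $2^{(1-1/k)n-o(n)}$ nodes as a Pauli-LIMDD under every variable order, and this exponent is optimal. A local Clifford label on the root edge reduces every sum of two stabilizer states to at most $4n$ nodes.

We then prove that no local group handles three terms, not even the group of all invertible $2\times2$ matrices. In a prescribed order, an explicit sum of three stabilizer states needs $2^{n/2-o(n)}$ nodes, again with optimal exponent. A random sum of three needs $2^{\lfloor n/10\rfloor}$ nodes even if each path chooses its own order. For unitary labels the obstruction survives approximation: for fixed $k\ge3$, a random sum of $k$ terms needs exponential size to reach any constant fidelity above $2/k$, while $4n$ nodes reach $2/k-o(1)$.

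## 1 Introduction

Decision diagrams and stabilizer decompositions are two ways to store a quantum state in less than exponential space. A decision diagram shares repeated parts of the amplitude vector. A stabilizer decomposition writes the state as a linear combination of stabilizer states, and the least number of terms is the *stabilizer rank* [2].

Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman [1] connected the two by introducing the $G$-LIMDD, whose edges carry tensor products of matrices from a group $G$. They proved that Pauli labels give linear-size diagrams for all states of stabilizer rank one. They asked how LIMDDs compare with general stabilizer decompositions, what other groups $G$ can represent, and what flexible variable orders would add.

One direction of the comparison is a question about stabilizer rank. Tensor powers of magic states have linear-size diagrams, and exponential lower bounds on their rank have recently been announced [3]. We settle the other direction, for the Pauli group and for every local group containing the Clifford gates. Table 1 summarizes the results.

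| Labels | Variable order | $k=2$ | $k=3$ | Larger fixed $k$ |
|---|---|---|---|---|
| Pauli | prescribed or best | $2^{n/2}$ | $2^{2n/3}$ | $2^{(1-1/k)n}$ |
| Clifford $\subseteq G\subseteq GL_2(\mathbb C)$ | prescribed | $\le4n$ | $2^{n/2}$ | $\ge2^{(1-\varepsilon)n}$ for $k\ge k(\varepsilon)$ |
| Clifford $\subseteq G\subseteq GL_2(\mathbb C)$ | best or path-dependent | $\le4n$ | between $2^{n/10}$ and $2^{n/2}$ | $\ge2^{n/10}$ |

*Table 1: Worst-case number of nodes for exact representation of $n$-qubit states of stabilizer rank at most $k$. Exponential entries ignore factors $2^{o(n)}$.*

The lower bounds that we know of [4, 5] concern labels that permute and rescale computational basis vectors. For such labels, it suffices to count inequivalent subvectors of the amplitude vector. This method fails once $G$ contains a Hadamard gate, since every edge can then change the basis in which the remaining qubits are read. For $G=GL_2(\mathbb C)$, the SLOCC case that motivated [1], these bases need not even be orthogonal. Our upper bound for two terms shows that changing the basis can save exponentially many nodes.

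To obtain lower bounds despite this freedom, we construct states with the following property. If we project a block of qubits onto two non-proportional product vectors, then the two remaining states are never related by a local invertible map. No two paths through the block can then meet, whichever bases the diagram uses. Section 3 enforces the property with an explicit error-correcting code. Section 4 shows that random sums of three stabilizer states have it for all blocks of $\lfloor n/10\rfloor$ qubits simultaneously.

## 2 Preliminaries

States are nonzero vectors and need not be normalized. A *product* vector or operator is a tensor product of single-qubit factors. We write $u\propto v$ for equality up to a nonzero scalar. The *fidelity* of $u$ and $v$ is $|\langle u|v\rangle|^2/(\|u\|^2\|v\|^2)$. The number of terms $k$ is fixed, $n$ is sufficiently large, and implicit constants may depend on $k$.

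### 2.1 Decision diagrams

Let $G\subseteq GL_2(\mathbb C)$ be a group. A *$G$-LIM* is a nonzero scalar times a tensor product of elements of $G$. A *LIM* is a $GL_2(\mathbb C)$-LIM.

A *$G$-LIMDD* [1] is a rooted acyclic graph whose leaf represents the number $1$. Every other node $v$ tests one qubit. It has edges to two nodes $v_0,v_1$ on the remaining qubits, with labels $A_0,A_1$ that are $G$-LIMs or $0$. It represents
$$|v\rangle=|0\rangle\otimes A_0|v_0\rangle+|1\rangle\otimes A_1|v_1\rangle .$$
The diagram represents the state of its root node multiplied by one more $G$-LIM, the *root label*. Its *size* is the number of non-leaf nodes.

In an *ordered* diagram, all paths test the qubits in the same order. In a *free* diagram, each path tests each qubit once, but the order may depend on the path. Every ordered diagram is free.

For a fixed order and $a\in\{0,1\}^s$, the *subvector* $\psi_a$ is $(\langle a|\otimes I)\psi$, where $\langle a|$ acts on the first $s$ qubits. The following lemma describes what replaces subvectors for general labels.

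**Lemma 1.** Let a free $G$-LIMDD represent $\psi$. For $a\in\{0,1\}^s$, let $v_a$ be the node reached from the root node along the edges $a_1,\dots,a_s$, and let $S_a$ be the set of qubits tested on the way. There are unit product vectors $\alpha_a$ on $S_a$, scalars $\lambda_a$, and tensor products $g_a$ of elements of $G$ such that:

1. $(\langle\alpha_a|\otimes I)\psi=\lambda_ag_a|v_a\rangle$.
2. If $a\ne a'$ and $v_a=v_{a'}$, then $S_a=S_{a'}$ and $\alpha_a\not\propto\alpha_{a'}$.
3. If $G\subseteq U(2)$, the projectors $|\alpha_a\rangle\langle\alpha_a|\otimes I$ are mutually orthogonal and sum to $I$. For Pauli labels, the $\alpha_a$ can be taken to be computational basis vectors.

*Proof.* We use induction on $s$, starting from the root label. Suppose $v_a$ tests qubit $q$, and write $g_a=g_q\otimes g'$. Applying $\langle c|g_q^{-1}$ to qubit $q$ turns $\lambda_ag_a|v_a\rangle$ into $\lambda_ag'A_c|v_{ac}\rangle$. So we extend $\langle\alpha_a|$ by this covector, normalized. This gives item 1.

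The covectors for $c=0,1$ are linearly independent. Applying this at the node where two paths split gives item 2. They form an orthonormal basis if $g_q$ is unitary, and the computational basis up to phases if $g_q$ is a Pauli operator. This gives item 3. ∎

### 2.2 Pauli operators and stabilizer states

A *Pauli string* is a tensor product of the letters $I,X,Y,Z$. Its *weight* is the number of letters other than $I$. Modulo phases, the strings form the vector space $\mathbb F_2^{2n}$, with a symplectic form $[P,Q]$ that equals $1$ exactly when $P$ and $Q$ anticommute. The strings that stabilize a stabilizer state up to sign form its *stabilizer space* $L$, which satisfies $L=L^\perp$. A *local Clifford* is a tensor product of single-qubit Clifford gates.

Every stabilizer state has a Pauli-LIMDD with one node per level, in which all scalars below the root label lie in $\{0,\pm1,\pm\mathrm i\}$ [1, Theorem 1]. Hence all its $m$-qubit subvectors lie in a set
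$$\{0\}\cup\{\mathrm i^cQw: c\in\mathbb Z_4,\ Q\text{ a Pauli string}\},\tag{1}$$
where $w$ is a fixed $m$-qubit stabilizer state. This set is closed under Pauli operators and has $4\cdot2^m+1$ elements.

## 3 LIMDD size versus stabilizer rank

The following proposition collects our qualitative conclusions. It follows from Theorems 1, 4 and 5 together with [1, Theorem 1].

**Proposition 1.** Fix $k\ge1$. The following hold whether the variable order is prescribed, optimized or free.

1. All states of stabilizer rank at most $k$ have polynomial-size Pauli-LIMDDs if and only if $k=1$.
2. Let $G\subseteq GL_2(\mathbb C)$ contain the single-qubit Clifford group. All states of stabilizer rank at most $k$ have polynomial-size $G$-LIMDDs if and only if $k\le2$.

In this section, we prove the upper bounds and then the lower bounds for ordered diagrams.

### 3.1 Local Clifford labels compress all sums of two stabilizer states

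The two halves of a stabilizer state, if both are nonzero, differ by a Pauli operator. We show that in a suitable basis, two stabilizer states can use the same operator.

**Lemma 2.** Let $L,L'$ be stabilizer spaces and let $q$ be a qubit. There are $P\in L$ and $P'\in L'$ that agree outside $q$ and both have a non-identity letter at $q$.

*Proof.* If some element of $L\cap L'$ has a non-identity letter at $q$, take it twice. Otherwise $X_q$ and $Z_q$ lie in $(L\cap L')^\perp=L+L'$. Write $X_q=x+x'$ and $Z_q=z+z'$ with $x,z\in L$ and $x',z'\in L'$. Then $[x,z']+[z,x']=[X_q,Z_q]=1$, so
$$[x,x']+[z,z']+[x+z,x'+z']=1 .$$
One of these three pairs therefore anticommutes. Its members agree outside $q$, so their letters at $q$ anticommute. ∎

**Lemma 3.** For any two $n$-qubit stabilizer states $\varphi,\varphi'$ and any order, there are a local Clifford $C$ and $m$-qubit stabilizer states $w_m,w'_m$ ($0\le m\le n$) with the following property. For each $a\in\{0,1\}^{n-m}$ there are a Pauli string $Q$ and $c,c'\in\mathbb Z_4$ such that
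$$(C\varphi)_a=\mathrm i^cQw_m,\qquad (C\varphi')_a=\mathrm i^{c'}Qw'_m .$$

*Proof.* We use induction on $n$, where $n=0$ is trivial. Apply Lemma 2 to the first qubit, obtaining $P=\sigma\otimes Q$ and $P'=\sigma'\otimes Q$. Some letter in $\{X,Y,Z\}$ differs from both $\sigma$ and $\sigma'$. Apply to the first qubit a Clifford gate that conjugates this letter to $Z$.

Each state now has a stabilizer $\pm X\otimes Q$ or $\pm Y\otimes Q$. So the two states have the form
$$|0\rangle u+\mathrm i^c|1\rangle Qu\qquad\text{and}\qquad|0\rangle u'+\mathrm i^{c'}|1\rangle Qu'$$
with stabilizer states $u,u'$. Apply the induction hypothesis to $u,u'$. The resulting local Clifford conjugates $Q$ to the same signed Pauli string in both states, which proves the claim. ∎

**Theorem 1.** Let $\psi$ have stabilizer rank at most $k$, where $k\ge2$, and fix any order.

1. $\psi$ has a Pauli-LIMDD of size $O(2^{(1-1/k)n})$.
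2. If the root label may be a local Clifford, with Pauli labels on all other edges, then size $4n$ suffices for $k=2$, and size $O(2^{(1-1/(k-1))n})$ suffices for $k\ge3$.

*Proof.* Choose one representative from each class of nonzero subvectors modulo Pauli-LIMs. The halves of a representative are zero or equivalent to representatives on the next level. So the representatives are the nodes of a Pauli-LIMDD, and it suffices to count classes. On $m$ qubits there are at most $2^{n-m}$.

An $m$-qubit subvector of $\psi$ is a sum of $k$ terms, each from its own set (1). A Pauli operator moves the first nonzero term to the vector $w$ of its set. So there are at most $k(4\cdot2^m+1)^{k-1}$ classes.

For item 2, apply Lemma 3 to the first two terms, represent $C\psi$, and put $C^{-1}$ on the root edge. A Pauli operator now moves the sum of the first two terms to one of the four vectors $w_m+\mathrm i^cw'_m$. So there are at most $4(4\cdot2^m+1)^{k-2}$ classes, which is $4$ when $k=2$.

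The remaining bounds follow from $\sum_m\min(2^{n-m},2^{jm})=O(2^{nj/(j+1)})$ for $j\ge1$. ∎

### 3.2 Pauli labels need exponential size for two terms

Call an operator *flip-diagonal* if it is a string over $\{I,X\}$ times an invertible diagonal matrix. The diagonal matrix need not be a product. Such operators include the Pauli-LIMs and the controlled-rotation labels of [5], with or without bit flips.

**Theorem 2.** For each $k\ge2$ there is a sum of $k$ stabilizer states for which every ordered diagram with flip-diagonal labels, in every order, has size at least $2^{(1-1/k)n-O(\sqrt n)}$.

*Proof.* Put $m=\lceil n/k\rceil$ and $t=\lceil2\sqrt n\rceil$. Consider a uniformly random binary matrix with $c$ columns and at least $c$ rows. There are at most $4\cdot2^{t(c-t)}$ subspaces of dimension $t$, and each lies in the kernel with probability at most $2^{-tc}$. So the kernel has dimension at least $t$ with probability at most $4\cdot2^{-t^2}$.

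By a union bound, there are $m\times n$ matrices $M_1,\dots,M_k$ such that every $m\times m$ submatrix of each $M_i$, and also the stacked $km\times n$ matrix, has a kernel of dimension less than $t$. Define
$$\psi=\sum_{i=1}^k\ \sum_{x\in\ker M_i}|x\rangle .$$
Each inner sum is a stabilizer state.

Fix any order and write $x=(a,y)$, where $y$ consists of the last $m$ bits. Call $a$ *good* if for each $i$ there is a $y_i(a)$ with $M_i(a,y_i(a))=0$. Each $i$ imposes fewer than $t$ linear conditions, so at least $2^{n-m-kt}$ strings are good. For good $a$, the support of $\psi_a$ contains all $y_i(a)$ and has at most $k2^t$ points.

Fixing a qubit in a flip-diagonal image of a node gives zero or a flip-diagonal image of one of its children. Hence the support of a nonzero $\psi_a$ is a translate of the support of some $m$-qubit node.

For a given node, the tuple of differences $d_i=y_i(a)+y_1(a)$ therefore takes at most $(k2^t)^k$ values. Given this tuple, $x=(a,y_1(a))$ solves the system $M_ix=M_i(0,d_i)$, $i=1,\dots,k$, which has at most $2^t$ solutions. Each node thus serves only $2^{O(\sqrt n)}$ good strings. ∎

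For $k=2$, these states have diagrams of size $4n$ with a local Clifford root label. So one change of basis can save more than all diagonal labels and bit flips together.

### 3.3 No local labels compress all sums of three stabilizer states

We construct an encoding under which LIMs can merge only states that were already proportional. It multiplies the stabilizer rank by at most three.

Let $\ell$ be even and place qubits on the grid $\{1,\dots,\ell\}^4$. A *plane* is obtained by letting two coordinates vary and fixing the other two. Take the following checks:

- $X$ on all qubits of a plane with varying coordinates $\{1,2\}$ or $\{3,4\}$;
- $Z$ on all qubits of a plane with varying coordinates $\{1,3\}$ or $\{2,4\}$.

An $X$-plane meets a $Z$-plane in $0$ or $\ell$ points, so the $4\ell^2$ checks commute. They define a stabilizer code $\mathcal C$ with at least $\ell^4-4\ell^2$ logical qubits.

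**Lemma 4.** If a LIM $g$ maps some nonzero $x\in\mathcal C$ into $\mathcal C$, then $g$ is a scalar multiple of a Pauli string.

*Proof.* Fix a qubit $q$. The two $X$-planes $A,B$ through $q$ meet only in $q$. Both $X_A$ and $g^{-1}X_Bg$ fix $x$, and both are tensor products of involutions. So $(X_A\,g^{-1}X_Bg)^2$ fixes $x$ and acts only on $q$. There it equals $(XX')^2$, where $X'=g_q^{-1}Xg_q$.

Each of $X_q,Y_q,Z_q$ anticommutes with a check, so the reduced state of $x$ on $q$ is maximally mixed. An operator on $q$ that fixes $x$ must therefore be the identity. Thus $X'$ commutes with $X$. Being a traceless involution, it equals $\pm X$.

The two $Z$-planes through $q$ give $g_q^{-1}Zg_q=\pm Z$ in the same way. Hence $g_q$ times a suitable Pauli letter commutes with $X$ and $Z$, and is a scalar. ∎

Given $d$, take the least even $\ell$ with $\ell^4-4\ell^2\ge d+2$, so that $\ell^4=d+O(d^{3/4})$. Let $\mathrm{Enc}$ be a Clifford encoding isometry onto $\mathcal C$. Use $d$ logical qubits for data and the others as a flag register. Let $W$ be the $d$-fold tensor power of a Clifford gate that cycles $X\to Y\to Z\to X$. Define
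$$\Phi(z)=\mathrm{Enc}\sum_{j=0}^2|j\rangle\otimes W^jz ,$$
where $|j\rangle$ is $j$ written in binary on the flag register.

**Lemma 5.** If $z\ne0$ and a LIM maps $\Phi(z)$ to $\Phi(z')$, then $z\propto z'$.

*Proof.* By Lemma 4, the LIM is a multiple of a Pauli string. It maps a code vector to a code vector, so it commutes with all checks. It therefore acts as a multiple of a logical Pauli string $P\otimes Q$, with $P$ on the flag register.

The bit flips of $P$ preserve the set of three flag values. A nonzero translation over $\mathbb F_2$ cannot preserve a set of odd size, so $P$ is diagonal. Comparing flag components gives
$$Q_jz\propto z'\quad(j=0,1,2),\qquad\text{where }Q_j=W^{-j}QW^j .$$
On each qubit, the letters of $Q_0,Q_1,Q_2$ are all $I$ or are $X,Y,Z$ in some order. So $Q_2\propto Q_0Q_1$. Since $Q_1z\propto Q_0z$, we obtain $z'\propto Q_2z\propto Q_0Q_1z\propto z$. ∎

**Theorem 3.** Consider ordered diagrams in a prescribed order.

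1. There is an explicit $n$-qubit sum of three stabilizer states whose $G$-LIMDDs have size at least $2^{n/2-O(n^{3/4})}$ for every $G\subseteq GL_2(\mathbb C)$.
2. For every $\varepsilon>0$ there is a constant $k$ such that, for all large $n$, some sum of $k$ stabilizer states needs size at least $2^{(1-\varepsilon)n}$ for every such $G$.

*Proof.* Call a linear map $F$ from $s$ to $d$ qubits *separating* if it maps nonzero product vectors to nonzero vectors, and non-proportional product vectors to non-proportional vectors. Given such a map, put
$$\psi_F=\sum_{x\in\{0,1\}^s}|x\rangle\otimes\Phi(F|x\rangle),$$
with the $s$ input qubits first in the order. Then $(\langle\alpha|\otimes I)\psi_F=\Phi(F\bar\alpha)$. By Lemmas 1 and 5, the $2^s$ paths of length $s$ in any diagram for $\psi_F$ end in distinct nodes.

We may pad $\psi_F$ with qubits in state $|0\rangle$ at the start of the order. Indeed, some node below the padding then represents $\psi_F$ up to a LIM.

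For item 1, let $F$ be the identity. Then $\psi_F$ is a sum of three stabilizer states on $2s+O(s^{3/4})$ qubits.

For item 2, Appendix A constructs, for each $t\ge2$ and each multiple $s$ of $t^2$, a separating map with $d\le3s/t+O(1)$. This map is a sum of postselected Clifford circuits whose number depends only on $t$. So $\psi_F$ has bounded stabilizer rank and at most $(1+3/t)s+O(s^{3/4})$ qubits. Take $t\ge3/\varepsilon$. ∎

By Theorem 1, the exponent in item 1 is optimal whenever $G$ contains the Clifford group.

## 4 Lower bounds for free orders and for approximation

The states of Theorem 3 were built for one order. To handle all orders, we use random stabilizer states.

Fix $k\ge3$, and put $s=\lfloor n/10\rfloor$ and $\eta=n^{-6}$. For a set $S$ of $s$ qubits and a vector $\alpha$ on $S$, write
$$\varphi^\alpha=2^{s/2}(\langle\alpha|\otimes I)\varphi .$$
This is a vector on the complement $R$ of $S$, and it is conjugate-linear in $\alpha$. Let $\tau$ denote the trace divided by the dimension.

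**Lemma 6.** Let $\varphi_1,\dots,\varphi_k$ be independent, uniformly random, normalized stabilizer states. With probability $1-o(1)$, the following hold for every set $S$ of $s$ qubits and all vectors $\alpha,\beta$ on $S$.

- **(A)** For a Pauli string $P$ on $R$ of weight at most $n/100$, we have $\langle\varphi_i^\beta|P|\varphi_i^\alpha\rangle=\tau(P)\langle\alpha|\beta\rangle$.
- **(B)** For $i\ne j$ and a product operator $O$ on $R$, we have $|\langle\varphi_i^\beta|O|\varphi_j^\alpha\rangle|\le\eta\|O\|\|\alpha\|\|\beta\|$.
- **(C)** Let $\alpha,\beta$ be unit product vectors, let $U$ be a product unitary on $R$, and put $o_i=\langle\varphi_i^\beta|U|\varphi_i^\alpha\rangle$. If $|o_i|>\eta$ for three indices $i$, then $|o_i|\le|\tau(U)\langle\alpha|\beta\rangle|+\eta$ for all $i$.

Appendix B gives the proof. Property (C) is where the third term matters: a product unitary that correlates three terms at once contributes essentially only through its identity component.

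### 4.1 Three terms need exponential size in every order

**Theorem 4.** Fix $k\ge3$, and let $\psi=\varphi_1+\dots+\varphi_k$ be a sum of independent, uniformly random, normalized stabilizer states. With probability $1-o(1)$, every free $GL_2(\mathbb C)$-LIMDD for $\psi$ has size at least $2^{\lfloor n/10\rfloor}$.

*Proof.* Assume (A)–(C). Consider an operator $B=\sum_{q\in R}B_q$, where each $B_q$ is traceless and acts on qubit $q$, and put $\nu(B)=\sum_q\|B_q\|$. Properties (A) and (B) give, for all vectors $\alpha,\beta$ on $S$,
$$\|\psi^\alpha\|^2=(k+O(\eta))\|\alpha\|^2,\tag{2}$$
$$|\langle\psi^\beta|B|\psi^\alpha\rangle|=O(\eta)\,\nu(B)\|\alpha\|\|\beta\|,\tag{3}$$
$$\|B\psi^\alpha\|^2\ge\nu(B)^2\|\alpha\|^2/n.\tag{4}$$
For (4), note that $B^\dagger B$ involves only strings of weight at most two, and that $\tau(B^\dagger B)\ge\frac12\sum_q\|B_q\|^2\ge\nu(B)^2/(2n)$. The terms with $i\ne j$ contribute only $O(\eta)\nu(B)^2\|\alpha\|^2$.

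Let $\alpha,\beta$ be unit product vectors. By (2), $\psi^\alpha$ and $\psi^\beta$ are nonzero. Suppose that $g\psi^\alpha\propto\psi^\beta$ for a LIM $g$. We show that $\alpha\propto\beta$. By Lemma 1, all $2^s$ paths of length $s$ then end in distinct nodes.

**Step 1: $g$ is nearly unitary.** By polar decomposition and rescaling, write $g=Ue^H$. Here $U$ is a product unitary, and $H$ is a sum of traceless Hermitian single-qubit operators. Put $h=\nu(H)$.

Let $\xi$ be the outcome of measuring $H$ in the normalized state $\psi^\alpha$. Then $|\xi|\le h$, and (2)–(4) give
$$\mathbb E\xi=O(\eta h),\qquad \operatorname{Var}\xi=\Omega(h^2/n).$$
The number $\mu=\mathbb E[\xi e^{2\xi}]/\mathbb E[e^{2\xi}]$ is the expectation of $UHU^\dagger$ in the normalized state $\psi^\beta$. So $\mu=O(\eta h)$ by (3).

Put $y=\xi-\mu$, so that $|y|\le2h$ and $\mathbb E[ye^{2y}]=0$. Every real $y$ satisfies $y(e^{2y}-1)\ge2y^2/(1+2|y|)$. Therefore
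$$\frac{2\operatorname{Var}\xi}{1+4h}\le\mathbb E[y(e^{2y}-1)]=-\mathbb Ey=O(\eta h).$$
Hence $h/(1+4h)=O(n\eta)$, and so $h=O(n\eta)$.

**Step 2: $g$ is nearly a scalar.** By Step 1, $\|e^H-I\|=O(n\eta)$. With (2), this gives
$$|\langle\psi^\beta|U|\psi^\alpha\rangle|\ge k-O(n\eta).$$
The terms with $i\ne j$ contribute $O(\eta)$ by (B), and each $|o_i|$ is at most $1$ by (A). So every $|o_i|$ is at least $1-O(n\eta)$.

Property (C) now gives $|\tau(U)|\ge1-O(n\eta)$. The same bound holds for each factor $U_q$, whose traceless part thus has norm $O(\sqrt{n\eta})=O(n^{-5/2})$. After rescaling again,
$$g=\bigotimes_q(I+B_q)$$
with traceless $B_q$. The sum $B=\sum_qB_q$ satisfies $b:=\nu(B)=O(n^{-3/2})$.

**Step 3: $g$ is exactly a scalar.** Write $g=I+B+D$, where $\|D\|\le e^b-1-b\le b^2$. Let $g\psi^\alpha=\lambda\psi^\beta$ and $\gamma=\alpha-\bar\lambda\beta$. Then
$$\psi^\gamma=-(B+D)\psi^\alpha,$$
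so $\|\gamma\|=O(b)$ by (2). Take the inner product with $B\psi^\alpha$, and use (3) and (4):
$$\frac{b^2}{n}\le\|B\psi^\alpha\|^2\le|\langle\psi^\gamma|B|\psi^\alpha\rangle|+\|D\psi^\alpha\|\,\|B\psi^\alpha\|=O(\eta b^2+b^3).$$
The right side is $O(b^2n^{-3/2})$, which forces $b=0$ for large $n$. Then $\gamma=0$, so $\alpha\propto\beta$. ∎

### 4.2 Unitary labels have sharp fidelity thresholds

Keeping $r$ out of $k$ nearly orthonormal terms gives fidelity $r/k-o(1)$. Linear size suffices for $r=1$ with Pauli labels, and for $r=2$ with Clifford labels. We show that, on random instances, any constant improvement costs exponential size.

**Theorem 5.** Fix $\varepsilon>0$. Each of the following holds with probability $1-o(1)$.

1. Let $k\ge3$ and let $\psi$ be as in Theorem 4. Every free $U(2)$-LIMDD with fidelity at least $2/k+\varepsilon$ to $\psi$ has size $\Omega(2^{n/10})$.
2. Let $k\ge2$ and let $\psi=\varphi_1+\dots+\varphi_k$, where the $\varphi_i$ are the normalized uniform superpositions over independent random subspaces $V_i\subseteq\mathbb F_2^n$ of dimension $\lfloor n/3\rfloor$. Every free Pauli-LIMDD with fidelity at least $1/k+\varepsilon$ to $\psi$ has size $\Omega(2^{n/20})$.

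*Proof.* Put $r=2$ in item 1. In item 2, put $r=1$ and use $s=\lfloor n/20\rfloor$. Take the vectors $\alpha_a$ and unitaries $g_a$ of Lemma 1, and put $u_{a,i}=g_a^\dagger\varphi_i^{\alpha_a}$. We first check two facts.

- (i) For each $a$, the $u_{a,i}$ are unit vectors with pairwise overlaps at most $\eta$.
- (ii) If $a\ne a'$ reach the same node, then $|\langle u_{a',i}|u_{a,i}\rangle|>\eta$ for at most $r$ indices $i$.

In item 1, fact (i) follows from (A) and (B). Fact (ii) follows from (C), since $\alpha_a\perp\alpha_{a'}$.

In item 2, with probability $1-o(1)$ the $V_i$ meet pairwise only in $0$, and no $V_i^\perp$ contains a nonzero word of weight at most $s$. The latter holds because there are at most $2^{0.29n}$ such words, each lying in $V_i^\perp$ with probability at most $2^{-\lfloor n/3\rfloor}$. So $V_i$ projects onto every set of $s$ coordinates. Each $\varphi_i^{\alpha_a}$ is then a normalized uniform superposition of $2^{\lfloor n/3\rfloor-s}$ points. Two of them share at most one point, which gives (i).

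For (ii) in item 2, let $\alpha_a=|x\rangle$ and $\alpha_{a'}=|x'\rangle$, and let $y$ be the bit-flip part of $g_{a'}g_a^\dagger$. The $i$-th overlap vanishes unless the nonzero word $(x+x',y)$ lies in $V_i$. This happens for at most one $i$.

Now let the diagram represent a unit vector $\chi$ and have $w$ nodes at depth $s$. Let $\hat v$ be the normalized state of node $v$, or any fixed unit vector if $|v\rangle=0$. Put $z_{a,i}=\langle\hat v_a|u_{a,i}\rangle$. By Lemma 1, $\chi$ lies in the span of the orthonormal vectors $\alpha_a\otimes g_a\hat v_a$. Hence
$$|\langle\chi|\psi\rangle|^2\le2^{-s}\sum_a\Big|\sum_iz_{a,i}\Big|^2 .\tag{5}$$

Fix a small $\theta>0$. Call $a$ *heavy* if $|z_{a,i}|>\theta$ for at least $r+1$ indices. By (i), $\sum_i|z_{a,i}|^2\le1+k\eta$. So if $a$ is not heavy, then $|\sum_iz_{a,i}|\le\sqrt r+k\theta+o(1)$.

To count heavy paths, fix a node $v$ and a set $J$ of $r+1$ indices. Suppose $N$ paths reach $v$ and have $|z_{a,i}|>\theta$ for all $i\in J$. By (ii), their unit vectors $\bigotimes_{i\in J}u_{a,i}$ have pairwise overlaps at most $\eta$, so their Gram matrix has norm at most $1+N\eta$. Each has overlap at least $\theta^{r+1}$ with $\hat v^{\otimes(r+1)}$. Thus
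$$N\theta^{2r+2}\le1+N\eta,$$
and $N\le2\theta^{-2r-2}$ for large $n$.

There are therefore $O_\theta(w)$ heavy paths, each contributing at most $k^2$ to the sum in (5). Also $\|\psi\|^2=2^{-s}\sum_a\|\psi^{\alpha_a}\|^2=k+o(1)$ by (i). The fidelity is thus at most
$$\frac{(\sqrt r+k\theta)^2}{k}+o(1)+O_\theta(w2^{-s}).$$
Choosing $\theta$ small in terms of $\varepsilon$ and $k$ gives $w=\Omega(2^s)$. ∎

## 5 Related work

Vinkhuijzen, Coopmans and Laarman [4] proved an exponential Pauli-LIMDD lower bound for a state with a small matrix product representation. They also showed that addition can blow up Pauli-LIMDDs. Their hard state is a sum of two product states, so it has a linear-size $GL_2(\mathbb C)$-LIMDD.

The closest work is by Quist, de Colnet, Reps and Laarman [5]. They determine the succinctness order of label groups generated by controlled phase rotations and bit flips. They also show that minimization ceases to be local beyond (anti-)diagonal groups. Theorem 2 applies to their whole family. Theorems 3 and 4 cover the local groups that change the basis. To our knowledge, they are the first exponential lower bounds for $GL_2(\mathbb C)$-LIMDDs on states with polynomial-size descriptions.

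Quist, Coopmans and Laarman [6] bound the width of a Pauli-LIMDD by $2^\nu$, where $\nu$ is the stabilizer nullity. Our results rule out any analogous bound in terms of stabilizer rank, for every local group.

Several of our tools adapt known ideas. Lemma 2 is in the spirit of Bouchet's isotropic systems [7]. The code in Section 3.3 is a product construction of the kind studied by Ostrev et al. [8]. Shrinking supports by commutators, as in Lemma 4, is familiar from Bravyi and König [9], and local symmetries of stabilizer codes and states are studied in [10, 11]. In the proof of Theorem 4, Step 1 is a quantitative form of the Kempf–Ness argument [12], and Step 3 resembles the Eastin–Knill argument [13]. Appendix B relies on the moment formula of Gross, Nezami and Walter [14].

## 6 Discussion

The succinct representation of stabilizer states in [1] extends by exactly one more term. The extension needs only a local Clifford on the root edge, and no local group or path-dependent order extends it further. Our lower bounds count nodes, so they hold however the labels are stored or found.

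We have not determined the optimal exponent for general labels under the best order, which for three terms lies between $1/10$ and $1/2$. For $k\ge4$ it is also open in a prescribed order.

Theorem 5 assumes unitary labels, and approximation with invertible labels behaves differently. Let $\psi=\varphi_0+\varphi_1+\varphi_2$ be the state of Theorem 3. In the prescribed order, $|00\rangle\otimes\psi$ needs exponential size. However, $\sum_j|j\rangle\otimes\varphi_j$ has a Pauli-LIMDD with $O(n)$ nodes. Invertible root labels tending to $|0\rangle\langle+|$ on its first two qubits make it converge to a multiple of $|00\rangle\otimes\psi$. Thus a limit of linear-size $GL_2(\mathbb C)$-LIMDDs can need exponential size in the same order. It would be interesting to characterize these limits.

## Appendix A: Separating maps with few output qubits

A *postselected Clifford circuit* prepares ancillas in basis states, applies a Clifford unitary, and applies $\langle0|$ to some qubits. It maps stabilizer states to stabilizer states or zero.

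**Lemma 7.** For each $t\ge2$ there is a $\kappa$ with the following property. For every $m\ge1$ there are postselected Clifford circuits $F_1,\dots,F_\kappa$ from $tm$ to $2m$ qubits whose common kernel contains no nonzero product vector.

*Proof.* Let $u$ be a unit vector on $t$ qubits and let $C$ be a uniformly random $t$-qubit Clifford. Since the Clifford group is a 2-design,
$$\mathbb E\sum_x|\langle x|Cu\rangle|^4=\frac{2}{2^t+1}.$$
The support size of $Cu$ is at least the reciprocal of $\sum_x|\langle x|Cu\rangle|^4$. By Jensen's inequality, $\mathbb E\log_2|\operatorname{supp}Cu|\ge t-1$.

Sum this over $m$ blocks of $t$ qubits. For every nonzero product vector $\alpha$, there is then a $C$ such that the support of $C^{\otimes m}\alpha$ has density at least $2^{-m}$ in $\mathbb F_2^{tm}$. This support is a Cartesian product of $m$ subsets of $\mathbb F_2^t$. There are at most $2^{2^tm}$ such products.

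A uniformly random affine subspace of dimension $2m$ meets a fixed set of density at least $2^{-m}$ in at least $2^m$ points on average. The affine group is 2-transitive, so the membership indicators of distinct points have nonpositive covariance. By Chebyshev's inequality, the subspace misses the set with probability at most $2^{-m}$. By a union bound, there are $2^t+1$ affine subspaces such that every Cartesian product of density at least $2^{-m}$ meets one of them.

For each $C$, taken modulo phase, and each of these subspaces, take the map that applies $C^{\otimes m}$ and keeps only the amplitudes on the subspace. The second operation consists of $X$ and CNOT gates followed by postselection. The number of maps depends only on $t$. ∎

We now construct the map used in Theorem 3. Let $s=t^2N$ and $m=(t-1)N$, and divide the input into $t$ groups of $tN$ qubits. Let $F_{l,i}$ keep group $l$ and apply $F_i$ to the other $tm$ qubits. Put
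$$F=\sum_{l,i}|l,i\rangle\otimes F_{l,i}.$$
This is a sum of $t\kappa$ postselected Clifford circuits with $tN+2m+O(1)\le3s/t+O(1)$ output qubits.

Let $\alpha$ be a nonzero product vector. For each $l$, Lemma 7 provides an $i$ such that $F_{l,i}\alpha$ is the group-$l$ factor of $\alpha$ tensored with a nonzero vector. So $F\alpha\ne0$, and $F\alpha$ determines every group factor up to a scalar. Hence $F$ is separating.

## Appendix B: Proof that random stabilizer states satisfy Lemma 6

### B.1 A tail bound for product observables

We use the following result [14, Definition 4.1, Theorems 4.3 and 5.3]. For a uniformly random normalized $n$-qubit stabilizer state $\varphi$ and $2\le p\le n$,
$$\mathbb E\,(|\varphi\rangle\langle\varphi|)^{\otimes p}=\frac1{2^n\prod_{j=0}^{p-2}(2^n+2^j)}\sum_{T\in\Sigma_p}r(T)^{\otimes n},\qquad r(T)=\sum_{(x,y)\in T}|x\rangle\langle y| .\tag{6}$$
Here $r(T)$ acts on the $p$ copies of one qubit. The set $\Sigma_p$ consists of the $p$-dimensional subspaces $T\subseteq\mathbb F_2^p\oplus\mathbb F_2^p$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. It has $\prod_{j=0}^{p-2}(2^j+1)\le2^{p^2/2}$ elements. The congruence implies that each $T$ is a self-dual binary code.

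For a product unitary $U$, we measure the distance to the Pauli strings by
$$\Delta(U)=\sum_q\delta_q,\qquad\delta_q=1-\max_{\sigma\in\{I,X,Y,Z\}}|\tau(\sigma U_q)|^2 .$$

**Lemma 8.** Let $O=|u\rangle\langle v|\otimes U$, where $u,v$ are unit vectors on $m\le n$ qubits and $U$ is a product unitary on the other qubits. For even $p$ with $2\le p\le n$,
$$\Pr\Big[|\langle\varphi|O|\varphi\rangle|>2^{p-m}e^{-\Delta(U)/6}\Big]\le2^{-p^2/2}.$$

*Proof.* Up to a phase, $U_q=c_0I+\mathrm i(c_1X+c_2Y+c_3Z)$ for a real unit vector $c$. Its entries have squared moduli $c_0^2+c_3^2$ and $c_1^2+c_2^2$. Conjugation by single-qubit Cliffords realizes all three pairings of the four coefficients. It changes neither $\delta_q$ nor the distribution of $\langle\varphi|O|\varphi\rangle$.

Choose a pairing that separates the two largest of the $c_j^2$. The second largest is at least $\delta_q/3$. So we may assume that every entry of $U_q$ has modulus at most $\sqrt{1-\delta_q/3}\le e^{-\delta_q/6}$.

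Compute $\mathbb E|\langle\varphi|O|\varphi\rangle|^p$ by taking the trace of (6) against $O^{\otimes p/2}\otimes(O^\dagger)^{\otimes p/2}$. The term for $T$ factors into one contribution for each qubit of $U$ and one for the $m$ remaining qubits. Qubit $q$ contributes a sum of $2^p$ products of $p$ entries, so its contribution has modulus at most $2^pe^{-p\delta_q/6}$.

The remaining contribution is a sum over the $2p\times m$ binary matrices whose columns lie in $T$. Each summand is a product of $2p$ amplitudes of unit vectors, one indexed by each row. Choose an information set of $T$, that is, $p$ coordinates onto which $T$ projects bijectively. Since $T$ is self-dual, the complementary coordinates form another information set. Splitting each product accordingly and applying Cauchy–Schwarz bounds the sum by $1$.

Altogether,
$$\mathbb E|\langle\varphi|O|\varphi\rangle|^p\le2^{p^2/2}\,2^{-np}\,2^{(n-m)p}\,e^{-p\Delta(U)/6}.$$
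Markov's inequality finishes the proof. ∎

### B.2 The three properties

Put $p=2\lceil n^{2/3}\rceil$, so that Lemma 8 permits a union bound over $2^{O(n\log n)}$ operators. Expanding $|\beta\rangle\langle\alpha|$ in Pauli strings $Q$ on $S$ gives
$$\langle\varphi_i^\beta|O|\varphi_j^\alpha\rangle=2^s\langle\varphi_i|\big(|\beta\rangle\langle\alpha|\otimes O\big)|\varphi_j\rangle=\sum_Q\langle\alpha|Q|\beta\rangle\,\langle\varphi_i|Q\otimes O|\varphi_j\rangle .\tag{7}$$
Let $L_i$ be the stabilizer space of $\varphi_i$. A Pauli string outside $L_i$ has expectation zero in $\varphi_i$. A fixed non-identity string lies in $L_i$ with probability less than $2^{-n}$. We also use $\sum_{j\le0.11n}\binom nj\le2^{n/2}$.

**Property (A).** There are at most $2^{n/2}3^{0.11n}<2^{0.68n}$ strings of weight at most $0.11n$. With probability $1-o(1)$, none except the identity lies in any $L_i$. Since $s+n/100\le0.11n$, equation (7) gives (A).

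**Property (B).** Fix $i\ne j$. Let $\rho$ be the maximum of $|\langle\varphi_i|O|\varphi_j\rangle|$ over all $n$-qubit product operators whose factors have norm at most $1$. Choose a $1/(2n)$-net in the unit ball for each factor. This gives $2^{O(n\log n)}$ product operators.

For each of them, condition on $\varphi_j$. If $O\varphi_j\neq0$, apply Lemma 8 with $m=n$ and $u=v\propto O\varphi_j$. With probability $1-o(1)$, all net points satisfy $|\langle\varphi_i|O|\varphi_j\rangle|\le2^{(p-n)/2}$.

Now replace the factors of a maximizer by net points one at a time. Each replacement changes the value by at most $\rho/(2n)$. So $\rho\le2^{(p-n)/2}+\rho/2$, and hence $\rho\le2^{-n/3}$. By (7), property (B) holds with constant $4^s2^{-n/3}\le\eta$.

**Property (C).** We need two further events, each of probability $1-o(1)$.

First, suppose three strings, taken from $L_i$ for three different indices $i$, have the same letter at all but at most $0.11n$ positions. We claim that all three are the identity. If one of them is the identity, this follows from the proof of (A). Otherwise, each such triple lies in the three given spaces with probability less than $2^{-3n}$. The number of triples is at most
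$$\sum_{j\le0.11n}\binom nj60^j4^{n-j}\le4^n\,2^{n/2}\,15^{0.11n}<2^{2.93n},$$
so a union bound proves the claim.

Second, $|o_i|\le\eta$ whenever $\Delta(U)\ge n^{3/4}$. To see this, take $\eta/(10n)$-nets of unit vectors and of unitaries for the factors of $\alpha,\beta,U$. Including the choice of $S$, there are $2^{O(n\log n)}$ net points. By (7) and Lemma 8, all net points with $\Delta\ge n^{3/4}-1$ satisfy
$$|o_i|\le2^pe^{-(n^{3/4}-1)/6}\le\eta/2 .$$
By (A), the map $\alpha\mapsto\varphi_i^\alpha$ preserves norms. Rounding to the net therefore changes $o_i$ by at most $\eta/2$. It changes $\Delta$ by at most $1$.

Assume both events, and suppose $|o_i|>\eta$ for three indices. Then $\Delta(U)<n^{3/4}$. Let $P_q$ be a letter attaining the maximum in the definition of $\delta_q$, and let $P=\bigotimes_qP_q$. Write $U_q=c_qP_q+D_q$, where $D_q$ is a combination of the other three letters. Then $|c_q|\le1$ and $\|D_q\|=\sqrt{\delta_q}$. By Cauchy–Schwarz, $\sum_q\sqrt{\delta_q}\le n^{7/8}$.

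Let $U_0$ be the part of the Pauli expansion of $U$ consisting of the strings that differ from $P$ in at most $n/400$ positions. For large $n$,
$$\|U-U_0\|\le\sum_{j>n/400}\frac{(n^{7/8})^j}{j!}\le\eta .$$
So $\langle\varphi_i^\beta|U_0|\varphi_i^\alpha\rangle\ne0$ for each of the three indices. By (7), each of the three spaces $L_i$ contains a string whose restriction to $R$ differs from $P$ in at most $n/400$ positions.

These three strings agree at all but $s+3n/400\le0.11n$ positions, so they are the identity. Hence $P$ has weight at most $n/400$. Consequently $U_0$ contains the identity term $\tau(U)I$ of $U$, and all its strings have weight at most $n/200$. Property (A) now gives
$$\langle\varphi_i^\beta|U_0|\varphi_i^\alpha\rangle=\tau(U)\langle\alpha|\beta\rangle\qquad\text{for all }i .$$
Together with $\|U-U_0\|\le\eta$, this proves (C). ∎
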